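\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf\Large A Short Proof of the Bounds on Causal Effects Using Proxy Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proxy of an unmeasured confounder can be informative about a causal effect without identifying it. Ghassami, Zhang, Shpitser and Tchetgen Tchetgen showed that such a proxy yields bounds whenever a non-negative bridge function exists. The proof of their main theorem expresses the causal parameter through the bridge function, changes measure, and then eliminates the bridge function by a second identity. In this paper, we give a proof that omits these three calculations. The bound is linear in the outcome regression, and it holds by definition for the regression of any indicator of the proxy. The bridge assumption makes the outcome regression a non-negative combination of these, so the theorem follows by adding inequalities. The argument covers discrete and continuous variables alike. Reading the treatment bridge as a mixing distribution gives similarly short proofs of the bounds based on a treatment confounding proxy and on two invalid proxies. The main argument also applies unchanged to hidden mediators.

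\medskip\noindent
{\bf Keywords:} Bridge Function; Negative Control; Partial Identification; Proximal Causal Inference
\end{abstract}

\section{Introduction}

In an observational study, treated and untreated units may differ in ways that were not recorded. Proximal causal inference addresses this difficulty through proxies of the unrecorded confounder \citep{miao2018a,tchetgen2020}. Its central objects are bridge functions. An outcome bridge transforms a proxy so that it has the same regression on the confounder as the outcome \citep{miao2018b}. A treatment bridge transforms a proxy into a weight that balances the confounder across treatment arms \citep{deaner2018,cui2024}. Point identification typically calls for two proxies and a completeness condition.

\citet{gzst}, henceforth GZST, showed that bounds remain available without completeness, provided that a bridge function is non-negative. Their main result (their Theorem 1) bounds a counterfactual mean using the extreme values of the likelihood ratio of one proxy across the two arms. They give companion results for a treatment confounding proxy, two invalid proxies, and hidden mediators. \citet[Proposition 3]{liu2026} use covariate-specific versions of the single-proxy bounds, with a categorical confounder and proxy, for policy design. The simplest earlier proof of the main result known to us is the original one. It derives a formula for the counterfactual mean in terms of the bridge function, moves that formula to the observed arm by a likelihood ratio, and bounds the ratio. It then removes the unknown bridge function using an identity for the observed mean.

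In this paper, we verify the inequality only for indicators of the proxy, where it is the definition of the constants in the bound, and obtain the general case by addition. The bridge equation is used once, and no formula for the counterfactual mean in terms of the proxy is needed. Section \ref{sec:single} treats a single proxy, Section \ref{sec:double} two invalid proxies, and Section \ref{sec:med} hidden mediators. All proofs are in the Appendix. We do not revisit the results of GZST on estimation.

The bounds are due to GZST, and the ingredients of our argument are classical. Passing from indicators to non-negative functions is a standard device of integration theory. Reading a discrete bridge equation as a linear system is familiar from \citet{miao2018a}. When the proxy is the confounder itself, the main bound is an inequality of the type introduced by \citet{cornfield1959}; see also \citet{ding2016}. The original proof is already elementary, and like ours it rests on linearity and non-negativity. Our contribution is the reduction to cases in which there is nothing to compute. It also replaces the separate calculations that GZST give for the marginal mean and for two proxies.

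\section{Bounds Using a Single Proxy}
\label{sec:single}

Let $A\in\{0,1\}$ be the treatment, $X$ the observed confounders, and $U$ the unobserved ones. The outcome $Y$ and the potential outcomes $Y^{(0)},Y^{(1)}$ take values in $\mathcal{Y}\subseteq[0,\infty)$. We fix $a\in\{0,1\}$ and write
\[
\mu(X)=\E[Y\mid A=a,X],\qquad \theta(X)=\E[Y^{(a)}\mid A=1-a,X].
\]
The targets are $\E[Y^{(a)}\mid A=1-a]$ and $\E[Y^{(a)}]$, which determine the effect of treatment on the treated and the average treatment effect.

Variables may take values in any standard Borel spaces. Outside the discrete case, ratios of densities are Radon--Nikodym derivatives, and minima and maxima over proxy values are essential infima and suprema. Pointwise extrema would only widen the bounds. Expectations take values in $[0,\infty]$, with $0\cdot\infty=0$ and $1/0=\infty$, so no moment condition is required.

\subsection{Bounds Using an Outcome Confounding Proxy}

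Let $W$ be an observed proxy of $U$. We work under the assumptions of GZST and keep their numbering.

\begin{assumption}\label{a:W}
$W\indep A\mid X,U$.
\end{assumption}

\begin{assumption}\label{a:h}
For some function $h\ge0$, $\ \E[Y\mid A,X,U]=\E[h(W,A,X)\mid A,X,U]$ almost surely.
\end{assumption}

\begin{assumption}\label{a:causal}
For $a'=0,1$: (i) $Y^{(a')}\indep A\mid X,U$; (ii) $p(A=a'\mid X,U)>0$; (iii) $Y=Y^{(a')}$ on $\{A=a'\}$.
\end{assumption}

Assumptions \ref{a:W} and \ref{a:causal}(ii) give $p(a'\mid W,X)=\E[p(a'\mid X,U)\mid W,X]>0$ for both $a'$. Hence the likelihood ratio of $W$ across the arms exists, and we may set
\[
r_-(X)=\min_w\frac{p(w\mid A=1-a,X)}{p(w\mid A=a,X)},\qquad
r_+(X)=\max_w\frac{p(w\mid A=1-a,X)}{p(w\mid A=a,X)}.
\]
The main theorem is the following.

\begin{theorem}[GZST, Theorem 1]\label{t:W}
If Assumptions \ref{a:W}--\ref{a:causal} hold, then almost surely
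\begin{equation}\label{e:main}
r_-(X)\,\mu(X)\le\theta(X)\le r_+(X)\,\mu(X).
\end{equation}
Consequently,
\begin{align*}
\max\big\{\inf\mathcal{Y},\ \E[r_-(X)\mu(X)\mid A=1-a]\big\}
&\le\E[Y^{(a)}\mid A=1-a]\\
&\le\min\big\{\sup\mathcal{Y},\ \E[r_+(X)\mu(X)\mid A=1-a]\big\}.
\end{align*}
\end{theorem}

For the marginal mean, let $e_-(X)=\min_w p(a\mid w,X)$ and $e_+(X)=\max_w p(a\mid w,X)$, and let $I(\cdot)$ denote an indicator.

\begin{corollary}[GZST, Corollary 1]\label{c:W}
If Assumptions \ref{a:W}--\ref{a:causal} hold, then
\begin{align*}
\E[Y^{(a)}]&\ge\max\Big\{\E[I(A=a)Y]+p(A=1-a)\inf\mathcal{Y},\ \E\Big[\frac{I(A=a)Y}{e_+(X)}\Big]\Big\},\\
\E[Y^{(a)}]&\le\min\Big\{\E[I(A=a)Y]+p(A=1-a)\sup\mathcal{Y},\ \E\Big[\frac{I(A=a)Y}{e_-(X)}\Big]\Big\}.
\end{align*}
\end{corollary}

\begin{remark}
Suppose that $W$ is discrete and suppress $X$. If the outcome were $I(W=w)$, unaffected by treatment, then \eqref{e:main} would say that $p(w\mid A=1-a)/p(w\mid A=a)$ lies between its own minimum and maximum. Now \eqref{e:main} depends on the outcome only through its regression on $U$, and does so linearly. By Assumption \ref{a:h}, that regression is the same for $Y$ as for $\sum_w h(w,a)I(W=w)$. This is the whole argument.
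\end{remark}

In the finite case, this argument reaches every outcome regression for which the bound holds regardless of the joint law of $A$ and $U$.

\begin{proposition}\label{p:converse}
Let $U$ and $W$ take finitely many values, with no covariates. Fix $p(w\mid u)$ and a function $m(u)\ge0$ that is not a non-negative combination of the functions $u\mapsto p(w\mid u)$. Then some model with this $p(w\mid u)$ and with $\E[Y\mid A=a,U]=m(U)$ satisfies Assumptions \ref{a:W} and \ref{a:causal} and has $\theta>r_+\mu$.
\end{proposition}

\subsection{Bounds Using a Treatment Confounding Proxy}

We next consider a proxy $Z$ that is allowed to influence the treatment.

\begin{assumption}\label{a:Z}
$Z\indep Y\mid A,X,U$.
\end{assumption}

\begin{assumption}\label{a:q}
For some function $q\ge0$, $\ \E[q(Z,A,X)\mid A,X,U]=p(U\mid 1-A,X)/p(U\mid A,X)$ almost surely.
\end{assumption}

\begin{theorem}[GZST, Theorem 2]\label{t:Z}
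If Assumptions \ref{a:causal}--\ref{a:q} hold, then
\begin{align*}
\E\big[\min_z\E[Y\mid A=a,z,X]\,\big|\,A=1-a\big]
&\le\E[Y^{(a)}\mid A=1-a]\\
&\le\E\big[\max_z\E[Y\mid A=a,z,X]\,\big|\,A=1-a\big].
\end{align*}
\end{theorem}

Multiplying by $p(A=1-a)$ and adding $\E[I(A=a)Y]$ gives the bounds on $\E[Y^{(a)}]$ in Corollary 2 of GZST.

\begin{remark}
For discrete variables, with $X$ suppressed, Bayes' rule turns Assumption \ref{a:q} into
\[
p(u\mid A=1-a)=\sum_z q(z,a)\,p(z\mid A=a)\;p(u\mid A=a,z).
\]
As far as $U$ is concerned, the arm $A=1-a$ is therefore a mixture of the groups $\{A=a,Z=z\}$. Theorem \ref{t:Z} says that the mean of a mixture lies between the extreme means of its components.
\end{remark}

\section{Bounds Using Two Independent Invalid Proxies}
\label{sec:double}

We now drop Assumptions \ref{a:W} and \ref{a:Z}, so that $A$ may affect $W$ and $Z$ may affect $Y$.

\begin{assumption}\label{a:WZ}
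$W\indep Z\mid A,X,U$, and Assumptions \ref{a:h} and \ref{a:q} hold.
\end{assumption}

Let $\kappa_-(X)$ and $\kappa_+(X)$ be the minimum and maximum over $(w,z)$ of
\[
\frac{p(w,z\mid A=a,X)}{p(w\mid A=a,X)\,p(z\mid A=a,X)}=\frac{p(w\mid A=a,z,X)}{p(w\mid A=a,X)}.
\]
As in GZST, the next statement presupposes that this density ratio exists.

\begin{theorem}[GZST, Theorem 3]\label{t:WZ}
If Assumptions \ref{a:causal} and \ref{a:WZ} hold, then
\begin{align*}
\max\big\{\inf\mathcal{Y},\ \E[\kappa_-(X)\mu(X)\mid A=1-a]\big\}
&\le\E[Y^{(a)}\mid A=1-a]\\
&\le\min\big\{\sup\mathcal{Y},\ \E[\kappa_+(X)\mu(X)\mid A=1-a]\big\}.
\end{align*}
\end{theorem}

The proof applies the argument for Theorem \ref{t:W} to each component of the mixture behind Theorem \ref{t:Z}. It also shows that a valid single-proxy bound is always at least as tight as the two-proxy bound.

\begin{corollary}\label{c:nest}
In the setting of Theorem \ref{t:WZ}, its interval contains that of Theorem \ref{t:W} if Assumption \ref{a:W} also holds, and contains that of Theorem \ref{t:Z} if Assumption \ref{a:Z} also holds.
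\end{corollary}

\section{Bounds in the Presence of Unobserved Mediators}
\label{sec:med}

The addition argument does not depend on the causal role of the hidden variable. Let $W$ now be a proxy of a hidden mediator $M$, keep the definitions of $\mu$ and $r_\pm$, and put
\[
\psi_a(X)=\E\big[\E[Y\mid A=a,X,M]\,\big|\,A=1-a,X\big].
\]

\begin{theorem}\label{t:M}
Suppose that Assumptions \ref{a:W}, \ref{a:h} and \ref{a:causal}(ii) hold with $M$ in place of $U$, the bridge equation being required only on $\{A=a\}$. Then almost surely
\[
\max\{\inf\mathcal{Y},\ r_-(X)\mu(X)\}\le\psi_a(X)\le\min\{\sup\mathcal{Y},\ r_+(X)\mu(X)\}.
\]
\end{theorem}

In this notation, the mediation formula \citep{pearl2001,imai2010} and the front-door formula \citep{pearl2009} read
\[
\E[Y^{(1,M^{(0)})}]=\E[\psi_1(X)],\qquad
\E[Y^{(1-a)}]=\E[I(A=1-a)Y]+\E[I(A=a)\psi_a(X)].
\]
GZST take these formulas as the starting points of their Theorems 4 and 5. In any model where the relevant formula holds, substituting Theorem \ref{t:M} into it gives their bounds.

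\section{Conclusion}

A non-negative outcome bridge writes the outcome regression as a non-negative combination of proxy probabilities. A non-negative treatment bridge writes the confounder distribution in one arm as a mixture over proxy groups in the other. The bounds of GZST are immediate for the individual terms of these decompositions, and they are preserved under addition. This explains why extreme values over the proxy appear in the bounds and why the bridge functions need not be identified. Proposition \ref{p:converse} shows that non-negativity cannot be dropped from the main theorem.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}
\section*{Proofs}

We argue conditionally on $X=x$, for almost every $x$, and suppress $x$.

\begin{proof}[Proof of Theorem \ref{t:W}]
Put $m(U)=\E[Y\mid A=a,U]$ and $k_B(U)=p(W\in B\mid A=a,U)$. For $f\ge0$, consider the inequality
\begin{equation}\label{e:star}
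r_-\,\E[f(U)\mid A=a]\ \le\ \E[f(U)\mid A=1-a]\ \le\ r_+\,\E[f(U)\mid A=a].
\end{equation}
For $f=m$ it is the claim \eqref{e:main}, because $m(U)=\E[Y^{(a)}\mid A,U]$ by Assumption \ref{a:causal}. For $f=k_B$ it holds by the definition of $r_\pm$, because $\E[k_B(U)\mid A]=p(W\in B\mid A)$ by Assumption \ref{a:W}.

Write $h(w,a)=\sum_n c_nI(w\in B_n)$ as a countable sum with $c_n\ge0$, using singletons if $W$ is discrete and the binary expansion of $h$ in general. Assumption \ref{a:h} then says that
\begin{equation}\label{e:cone}
m=\sum_n c_nk_{B_n}.
\end{equation}
Adding the inequalities for the $k_{B_n}$ with weights $c_n$ proves \eqref{e:main}. For the last assertion, average over $X$ given $A=1-a$ and use $Y^{(a)}\in\mathcal{Y}$.
\end{proof}

The remaining proofs keep this notation. Note that \eqref{e:cone} does not use Assumption \ref{a:W}.

\begin{proof}[Proof of Corollary \ref{c:W}]
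In place of \eqref{e:star}, consider
\[
\E[I(A=a)f(U)]/e_+\ \le\ \E[f(U)]\ \le\ \E[I(A=a)f(U)]/e_-.
\]
By Assumption \ref{a:W}, $\E[k_B(U)]=p(W\in B)$ and $\E[I(A=a)k_B(U)]=\E[I(W\in B)\,p(a\mid W)]$. Since $p(a\mid W)/e_+\le1\le p(a\mid W)/e_-$, the inequality holds for $f=k_B$. By \eqref{e:cone} it holds for $f=m$, where the two expectations are $\E[Y^{(a)}]$ and $\E[I(A=a)Y]$. Now average over $X$. The other two bounds follow from $Y^{(a)}=I(A=a)Y+I(A=1-a)Y^{(a)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:converse}]
The lemma of \citet{farkas1902} states that if a vector $m$ is not a non-negative combination of finitely many vectors $v_j$, then some vector $\delta$ has $\delta\cdot v_j\ge0$ for all $j$ and $\delta\cdot m<0$. Thus there is a $\delta$ with
\[
\sum_u\delta(u)\,p(w\mid u)\ge0\ \text{ for all }w,\qquad \sum_u\delta(u)\,m(u)<0.
\]
With one normalizing constant $C$, let $p(A=a,u)=C(1+\max\{\delta(u),0\})$ and $p(A=1-a,u)=C(1+\max\{-\delta(u),0\})$. Given $(A,U)$, draw $W$ from $p(w\mid U)$, and set $Y=Y^{(0)}=Y^{(1)}=m(U)$. Assumptions \ref{a:W} and \ref{a:causal} hold. With $t=p(A=a)/p(A=1-a)$, the vector $\delta$ is a positive multiple of $t\,p(\cdot\mid A=a)-p(\cdot\mid A=1-a)$. The displayed inequalities therefore give $r_+\le t$ and $\theta>t\mu\ge r_+\mu$.
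\end{proof}

\begin{proof}[Proof of Theorem \ref{t:Z}]
Let $\lambda(dz)=q(z,a)\,p(dz\mid A=a)$. For every $f\ge0$, Assumption \ref{a:q} gives
\begin{equation}\label{e:mix}
\E[f(U)\mid A=1-a]=\E[f(U)\,q(Z,a)\mid A=a]=\int\E[f(U)\mid A=a,z]\,\lambda(dz).
\end{equation}
Taking $f=1$ shows that $\lambda$ is a probability measure. Taking $f=m$ shows that $\theta$ is an average of $\E[m(U)\mid A=a,z]$, which equals $\E[Y\mid A=a,z]$ by Assumption \ref{a:Z}. So $\theta$ lies between the extremes of $\E[Y\mid A=a,z]$. Average over $X$ given $A=1-a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:WZ}]
In place of \eqref{e:star}, consider the statement that, for almost every $z$,
\begin{equation}\label{e:starz}
\kappa_-\,\E[f(U)\mid A=a]\ \le\ \E[f(U)\mid A=a,z]\ \le\ \kappa_+\,\E[f(U)\mid A=a].
\end{equation}
For $f=k_B$ it holds by the definition of $\kappa_\pm$, because $W\indep Z\mid A,U$ gives $\E[k_B(U)\mid A=a,z]=p(W\in B\mid A=a,z)$. By \eqref{e:cone} it holds for $f=m$. Integrating against $\lambda$ and using \eqref{e:mix}, which does not use Assumption \ref{a:Z}, gives $\kappa_-\mu\le\theta\le\kappa_+\mu$. Average over $X$ given $A=1-a$ and use $Y^{(a)}\in\mathcal{Y}$.
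\end{proof}

\begin{proof}[Proof of Corollary \ref{c:nest}]
Under Assumption \ref{a:W}, \eqref{e:mix} and \eqref{e:starz} with $f=k_B$ give
\[
\kappa_-\,p(W\in B\mid A=a)\le p(W\in B\mid A=1-a)\le\kappa_+\,p(W\in B\mid A=a)
\]
for all $B$, so $\kappa_-\le r_-\le r_+\le\kappa_+$. Under Assumption \ref{a:Z}, \eqref{e:starz} with $f=m$ places $\E[Y\mid A=a,z]$ in $[\kappa_-\mu,\kappa_+\mu]$, and it also lies in $[\inf\mathcal{Y},\sup\mathcal{Y}]$. In each case, average over $X$ given $A=1-a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:M}]
The derivation of \eqref{e:star} for $f=m$ used only Assumption \ref{a:W}, Assumption \ref{a:h} on $\{A=a\}$, and positivity. With $M$ in place of $U$, that inequality reads $r_-\mu\le\psi_a\le r_+\mu$. Finally, $\psi_a$ is an average of conditional means of $Y$, so it lies in $[\inf\mathcal{Y},\sup\mathcal{Y}]$.
\end{proof}

\end{document}
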